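# A SHORT PROOF OF KYDLAND'S THEOREM ON HIERARCHICAL DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

Kydland showed that a basic optimal solution of a decomposed linear program with independent constraints can be decentralized by prices and an ordering of the divisions, provided that each division has as many basic variables as it has equations to satisfy when its turn comes. We prove this theorem from complementary slackness and a count of equations and unknowns. The prices are explicit: they are Kydland's revised prices, less an arbitrary positive tax on the nonbasic activities. Degeneracy and alternative optima are allowed. For a prescribed ordering that violates the condition, the same method gives a sufficient number of supplementary goals, and this number is the least possible when the solution is nondegenerate.

## 1. Introduction

Whether a central unit can steer its divisions to an overall optimum by announcing prices is an old question in linear programming; see Dantzig-Wolfe [5], Baumol-Fabian [1] and Charnes-Clower-Kortanek [3]. The obstacle is that a division's part of the optimal plan may lie between two other plans open to that division. No linear objective can then single it out.

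Several remedies are known. The Dantzig-Wolfe procedure ends by prescribing weights on the proposals of each division. Charnes-Clower-Kortanek supplement the prices with preemptive goals for the use of common resources. Jennergren [6] replaces constant prices by price schedules.

Kydland [7] lets the divisions decide one after another, each taking account of the resources used by its predecessors. His main result [7, Theorem 3] is that prices and the ordering suffice when a certain count of basic variables comes out right. His proof, the only one known to us, separates two cases and expands the determinant of the global basis by cofactors in three stages to obtain a basis for each division. It then uses the facts that a basic feasible solution is an extreme point and that an extreme point is the unique optimum for some price vector. A perturbation result, quoted in a footnote, brings this vector close to the prices derived from the dual. Optimality at the latter prices is proved separately, by way of the Dantzig-Wolfe theory and the duals of the divisional problems.

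We shall replace this chain of arguments by two observations. First, a tax on the nonbasic activities confines a division to its basic ones. Second, under Kydland's condition, the equations faced by the first $j$ divisions are independent and are just as many as the basic variables of those divisions, so that only one choice remains. Determinants, extreme points, divisional duals and decomposition theory are not needed.¹

The theorem is proved in §2, together with the other two theorems of [7]. In §3 we determine what the central unit must add when the condition fails. Two small examples follow in §4, and §5 sums up.

¹ The ingredients are classical. Charging one unit for each nonbasic variable is the textbook way of exposing a basic feasible solution [2, Theorem 2.3]. Block-triangular structure in linear programming was exploited as early as Dantzig [4], and our proof of Theorem 1 is the usual argument with Lagrange multipliers. The model and Theorems 1–3 are from [7], where the idea of Theorem 1 is attributed to Sten Thore. What §2 contributes is the shorter proof and the explicit form of the prices.

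## 2. Hierarchical Decomposition

The master problem for $p$ divisions is

$$\text{(M)}\qquad \begin{aligned} &\text{maximize} && \textstyle\sum_{j=1}^{p} c_j x_j \\ &\text{s. t.} && A_j x_j = d_j, \qquad \textstyle\sum_{k=1}^{j} C_{jk} x_k = d_{0j}, \qquad x_j \geq 0, \qquad j = 1, \dots, p, \end{aligned}$$

where $A_j$ has $m_j$ rows and $C_{jk}$ has $m_{0j}$ rows. We take $m_{01}=0$, and read empty sums and terms with empty blocks as zero. The $m_j+m_{0j}$ equations with index $j$ will be called the equations of *level* $j$. They involve no division later than $j$. As in [7], the equations of (M) are assumed linearly independent, and (M) is assumed to have an optimal solution.

The dual problem is

$$\text{(D)}\qquad \begin{aligned} &\text{minimize} && \textstyle\sum_{j=1}^{p} (u_j d_j + v_j d_{0j}) \\ &\text{s. t.} && u_j A_j + \textstyle\sum_{i=j}^{p} v_i C_{ij} \geq c_j, \qquad j = 1, \dots, p. \end{aligned}$$

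The only result we take from linear programming is the duality theorem, in the following form [2, Theorems 4.4 and 4.5]. If a linear program has an optimal solution, then so has its dual, and for any pair of optimal solutions the product of each primal variable with the slack in its dual constraint is zero.

Fix any optimal solution $\bar x=(\bar x_1,\dots,\bar x_p)$ of (M) and any optimal solution $(\bar u,\bar v)$ of (D). The *revised prices* of division $j$ are

$$\pi_j = c_j-\textstyle\sum_{i=j+1}^{p}\bar v_iC_{ij}.$$

The slack in the $j$th group of constraints of (D) is then $s_j=\bar u_jA_j+\bar v_jC_{jj}-\pi_j$, and the duality theorem gives

$$s_j\geq 0,\qquad s_j\bar x_j=0. \tag{1}$$

**Definition 1.** Under *hierarchical decomposition* the divisions act in the order $1,\dots,p$. Once its predecessors have chosen $x_1^*,\dots,x_{j-1}^*$, division $j$ chooses an optimal solution $x_j^*$ of

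$$(\mathrm P_j)\qquad \begin{aligned} &\text{maximize} && \pi_jx_j \\ &\text{s. t.} && A_jx_j=d_j,\qquad C_{jj}x_j=d_{0j}-\textstyle\sum_{k=1}^{j-1}C_{jk}x_k^*,\qquad x_j\geq 0. \end{aligned}$$

The next three theorems are numbered as in [7]. The first two concern optimality.

**THEOREM 1.** *If $\bar x_j$ is feasible for $(\mathrm P_j)$, then it is optimal for $(\mathrm P_j)$.*²

PROOF. The constraints of $(\mathrm P_j)$ fix $A_jx_j$ and $C_{jj}x_j$. On the feasible set, $\pi_jx_j$ is therefore a constant minus $s_jx_j$. By (1), $s_jx_j\geq 0=s_j\bar x_j$. Q.E.D.

² In [7] feasibility is assumed for all the divisions at once. Here it is needed only for the division in question.

**THEOREM 2.** *If $x_k^*=\bar x_k$ for all $k<j$, then $\bar x_j$ is optimal for $(\mathrm P_j)$. In particular this holds for $j=1$, and it holds whenever $\bar x_1,\dots,\bar x_{j-1}$ have in turn been the unique optima of their divisions.*

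PROOF. Since $\bar x$ satisfies the equations of level $j$, the plan $\bar x_j$ is feasible for $(\mathrm P_j)$, and Theorem 1 applies. Q.E.D.

We turn to uniqueness. From now on let $\bar x$ be a basic optimal solution with basis $B$. Thus $B$ is a nonsingular square matrix formed from columns of (M), and the variables of all other columns, the *nonbasic* ones, are zero in $\bar x$. Basic variables may be zero too. Let division $j$ have $q_j$ basic variables, and put $r_j=q_j-m_j$.

**Definition 2.** Let $e_j$ be the row vector with entry 1 for each nonbasic variable of division $j$ and entry 0 for each basic one. For $\varepsilon>0$, the *taxed prices* of division $j$ are $\pi_j-\varepsilon e_j$.

**THEOREM 3.** *Suppose that $r_j=m_{0j}$ for all $j$, and let $\varepsilon>0$ be arbitrary. If hierarchical decomposition is carried out with the taxed prices in place of the $\pi_j$, then each division $j$ has $\bar x_j$ as its unique optimal solution. Hence prices and the ordering suffice to produce the global solution $\bar x$.*

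PROOF. Assume inductively that $x_k^*=\bar x_k$ for $k<j$. By Theorem 2, $\bar x_j$ maximizes the profit of division $j$ before tax. The tax $\varepsilon e_jx_j$ is never negative, and $\bar x_j$ pays none. Hence $\bar x_j$ is optimal after tax, and every optimal $x_j^*$ must likewise pay none. In other words, the nonbasic variables of $x_j^*$ are zero.

Now take the equations of levels $1,\dots,j$ and set the nonbasic variables to zero. The remaining unknowns are the $q_1+\dots+q_j$ basic variables of the first $j$ divisions. There are exactly this many equations, because $m_k+m_{0k}=q_k$ for each $k$. Their coefficient rows are linearly independent, being rows of $B$ from which only zeros have been dropped, namely those in the columns of the later divisions. The system therefore has just one solution. Both $(\bar x_1,\dots,\bar x_{j-1},x_j^*)$ and $(\bar x_1,\dots,\bar x_{j-1},\bar x_j)$ satisfy it, so $x_j^*=\bar x_j$. Q.E.D.

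Theorem 3 of [7] asserts that suitable prices exist, and footnote 10 of that paper adds that they may be taken arbitrarily close to the revised prices. Both assertions are contained in the theorem above, since $\varepsilon$ is arbitrary. For the first assertion alone even duality is unnecessary. At the prices $-e_j$ the feasible plan $\bar x_j$ is plainly optimal, every optimum has zero nonbasic variables, and the second paragraph of the proof applies as it stands.

The tax may be omitted when $s_j$ is positive in every nonbasic position. The proof of Theorem 1 then shows that every optimum at the prices $\pi_j$ has $s_jx_j^*=0$, so that its nonbasic variables already vanish. The first example in §4 shows that a perturbation of the revised prices cannot be avoided in general.

## 3. Application in Central Planning

A central unit that has solved (M) and (D) can test an ordering by counting basic variables. If the test is passed, it can announce the taxed prices at once, with no bound on $\varepsilon$ to compute.

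If the test fails, the prices can be supplemented by the preemptive goals of [3]. As in [7], we use them in the form of constraints. A *goal* for division $j$ is a single equation $ax_j=a\bar x_j$ added to $(\mathrm P_j)$, where $a$ is a row of some $C_{ij}$ with $i>j$. To find how many goals are needed, let $B_j$ consist of the $q_j$ basic columns of $\begin{bmatrix}A_j\\ C_{jj}\end{bmatrix}$, and put

$$g_j=q_j-\operatorname{rank}B_j .$$

**THEOREM 4.** *Let $\bar x$ be a basic optimal solution, let the ordering be prescribed, and suppose that $x_k^*=\bar x_k$ for all $k<j$.*

(a) *There are $g_j$ goals which, with the taxed prices, make $\bar x_j$ the unique optimum of division $j$.*

(b) *If the basic variables in $\bar x_j$ are all positive, no price vector achieves this with fewer than $g_j$ goals.*

(c) *$r_j-m_{0j}\leq g_j\leq r_j$.*

PROOF. (a) The columns of $B$ belonging to division $j$ form a matrix of rank $q_j$. Each nonzero row of this matrix is a row of $B_j$ or comes from some $C_{ij}$ with $i>j$. We can therefore raise the rank of $B_j$ to $q_j$ by adjoining $g_j$ rows of the second kind. Impose the corresponding goals. The feasible set can only shrink, and it still contains $\bar x_j$. So, as in the first paragraph of the proof of Theorem 3, $\bar x_j$ is optimal and every optimum has zero nonbasic variables. The equations now have rank $q_j$ in the $q_j$ basic variables, and hence every optimum equals $\bar x_j$.

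(b) With fewer goals that rank is less than $q_j$. The homogeneous equations of the division, goals included, then have a solution $z\neq0$ that vanishes in the nonbasic positions. For small $\delta>0$ both $\bar x_j+\delta z$ and $\bar x_j-\delta z$ are feasible. At any prices, one of them is at least as profitable as $\bar x_j$.

(c) The matrix $B_j$ has $m_j+m_{0j}$ rows. The first $m_j$ are independent, since they are rows of $B$ with only zeros dropped. Thus $m_j\leq\operatorname{rank}B_j\leq m_j+m_{0j}$, and subtraction from $q_j$ gives the bounds. Q.E.D.

This theorem bears on three remarks that follow Theorem 3 in [7]. The first is that the counting condition is in general necessary. Suppose that $\bar x$ is nondegenerate and that some prices, with the ordering and no goals, make every $\bar x_j$ the unique optimum of its division. Then (b) and (c) give $r_j\leq m_{0j}$ for all $j$. Since $B$ is square, $\sum r_j=\sum m_{0j}$, and equality holds for each $j$.

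The second remark is that division $j$ never needs more than $r_j$ goals. Under hierarchical decomposition this follows from (a) and (c).

The third is that $r_j-m_{0j}$ goals will serve for division $j$. For a prescribed ordering this needs a qualification. The number equals $g_j$ exactly when the rows of $B_j$ are independent, as they are when $m_{0j}=0$. If the rows are dependent and $\bar x$ is nondegenerate, it is too small. The second example below shows that this can happen.

## 4. Numerical Examples

1\. We first illustrate the role of the tax. For a parameter $\gamma\leq1$, take

$$\begin{aligned} \max\quad & \gamma x_{12}+x_{21} \\ \text{s. t.}\quad & x_{11}+x_{12}=2, && \text{(level 1)}\\ & x_{21}+x_{22}=2,\qquad x_{11}-x_{21}=1, && \text{(level 2)} \end{aligned}$$

with all variables nonnegative. The first subscript names the division. A basic optimal solution is $\bar x_1=(2,0)$, $\bar x_2=(1,1)$, and the unique dual solution is $\bar u_1=1$, $\bar u_2=0$, $\bar v_2=-1$. We have $r_1=0=m_{01}$ and $r_2=1=m_{02}$, and the revised prices of division 1 are $\pi_1=(1,\gamma)$.

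If $\gamma<1$, division 1 chooses $(2,0)$ without any tax. If $\gamma=1$, it is indifferent among all its plans. It may then choose $(0,2)$, which leaves division 2 with no feasible plan. The taxed prices $(1,1-\varepsilon)$ restore the choice $(2,0)$, after which division 2 must choose $(1,1)$.

2\. The next problem concerns the number of goals:

$$\begin{aligned} \max\quad & x_{11}+x_{21} \\ \text{s. t.}\quad & x_{11}+x_{12}=2, && \text{(level 1)}\\ & x_{21}+x_{22}=2,\qquad x_{11}+x_{23}=1, && \text{(level 2)}\\ & x_{31}=1,\qquad x_{21}+x_{32}=1, && \text{(level 3)} \end{aligned}$$

again with nonnegative variables. Its unique optimum is the nondegenerate basic solution $\bar x_1=(1,1)$, $\bar x_2=(1,1,0)$, $\bar x_3=(1,0)$. Here $(r_1,r_2,r_3)=(1,1,0)$ and $(m_{01},m_{02},m_{03})=(0,1,1)$, so the count $r_2-m_{02}$ gives division 2 no goal. However,

$$B_2=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad g_2=1 .$$

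Indeed, after division 1 has chosen $\bar x_1$, the feasible set of division 2 is the segment from $(2,0,0)$ to $(0,2,0)$. No prices can single out its midpoint $\bar x_2$, while the one goal $x_{21}=1$ does.

If the divisions act in the order 3, 2, 1 instead, then divisions 2 and 1 each receive one coupling equation. The condition of Theorem 3 holds for that ordering, and no goals are needed.

## 5. Conclusion

Kydland's theorem rests on two elementary facts. By complementary slackness, a division whose predecessors have kept to the global plan loses nothing by keeping to it as well, and any tax on its nonbasic activities then rules those activities out. Under the counting condition, the equations of the levels reached so far form a square nonsingular system in the remaining variables, which leaves the global plan as the only choice.

When the condition fails for a prescribed ordering, the freedom left to division $j$ is measured by $g_j=q_j-\operatorname{rank}B_j$. That many goals always suffice, and for a nondegenerate solution no fewer will do.

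## References

1. Baumol, W. J. and Fabian, T., "Decomposition, Pricing for Decentralization and External Economies," *Management Science*, 11 (1964), 1–32.
2. Bertsimas, D. and Tsitsiklis, J. N., *Introduction to Linear Optimization*, Athena Scientific, Belmont, Mass., 1997.
3. Charnes, A., Clower, R. W. and Kortanek, K. O., "Effective Control Through Coherent Decentralization with Preemptive Goals," *Econometrica*, 35 (1967), 294–320.
4. Dantzig, G. B., "Upper Bounds, Secondary Constraints, and Block Triangularity in Linear Programming," *Econometrica*, 23 (1955), 174–183.
5. Dantzig, G. B. and Wolfe, P., "Decomposition Principle for Linear Programs," *Operations Research*, 8 (1960), 101–111.
6. Jennergren, P., "A Price Schedules Decomposition Algorithm for Linear Programming Problems," *Econometrica*, 41 (1973), 965–980.
7. Kydland, F., "Hierarchical Decomposition in Linear Economic Models," *Management Science*, 21 (1975), 1029–1039.
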